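\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{com}{Comment}

\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\En}{\mathcal E}
\newcommand{\Data}{\mathcal A(D,\Lambda)}

\title{Fixed magnetic field coils confine all but a small part\\ of a single-species Vlasov-Poisson plasma for all times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Vlasov-Poisson system for one particle species in $\RR^3$ in the magnetic field of finitely many fixed coils. The initial data are compactly supported and of class $C^2$, with no symmetry or smallness assumption. Suppose that the plasma starts in a compact set that avoids an axis, with given bounds on its phase space density and its speeds. For any $T,\eps>0$ we construct finitely many circular wires around this axis, carrying constant currents, with the following effect on every such plasma. No particle leaves a prescribed rotationally symmetric neighbourhood of the set before time $T$, the charge outside this neighbourhood is at most $\eps$ at all times, and the particles that ever leave a surrounding ball carry a total charge of at most $\eps$. The wires are infinitely thin, so their fields are singular. For disjoint smooth closed wires of any shape with nowhere vanishing $C^1$ currents, we prove that data vanishing near the wires have unique global classical solutions which never touch them. We also show that a single circular wire with a large enough current permanently retains a positive part of any such nonzero plasma. For a suitable smooth coil that the plasma may penetrate, we obtain loss rates, the order of the minimal control cost, and nonlinear stability of a family of rigidly rotating states.

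\medskip\noindent
\textit{Keywords: Vlasov-Poisson equation, magnetic confinement, Biot-Savart law, non-neutral plasma.}

\medskip\noindent
MSC Classification: 35Q83, 82D10, 49J20.
\end{abstract}

\section{Introduction}

A collisionless plasma that consists of one species of charged particles and is exposed to an external magnetic field $B$ is described by the system
\begin{equation}\label{VP}
\begin{cases}
\partial_t f+v\cdot\partial_x f+(E+v\times B)\cdot\partial_v f=0,\qquad f|_{t=0}=\mathring f,\\[1mm]
\displaystyle E(t,x)=\int\frac{x-y}{|x-y|^3}\,\rho(t,y)\dd y,\qquad \rho(t,x)=\int f(t,x,v)\dd v .
\end{cases}
\end{equation}
The unknown $f\ge0$ is the density of particles with position $x\in\RR^3$ and velocity $v\in\RR^3$, $\rho$ is their charge density and $E$ is the repulsive electric field they generate. For $B=0$, classical solutions exist globally by the work of K.~Pfaffelmoser \cite{pf}, P.-L.~Lions and B.~Perthame \cite{lp} and J.~Schaeffer \cite{sch}. These solutions disperse: R.~Illner and G.~Rein \cite{ir} and B.~Perthame \cite{pe} proved that $\|\rho(t)\|_{5/3}\to0$, so the charge in any bounded region tends to zero.

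P.~Knopf \cite{k} treated $B$ as a control. P.~Knopf and J.~Weber \cite{kw} then restricted it to the fields that a device can produce, namely
\begin{equation}\label{BU}
B(t,x)=\sum_{i=1}^N u_i(t)\,m_i(x),
\end{equation}
where $m_i$ is the Biot-Savart field of a fixed coil and $u_i$ is the current in it. They proved existence of optimal currents and optimality conditions on a finite time interval. Such results leave open what the coils are able to achieve. In particular, they do not tell us whether finitely many coils with bounded currents can hold a three dimensional plasma together for an unlimited time.

In this paper we show that they can, up to an arbitrarily small loss. All data are nonnegative, compactly supported and of class $C^2$. They need not be small, symmetric or close to an equilibrium.

We first model the coils as infinitely thin closed wires. Their field is a vacuum field off the wires and grows like the inverse distance to them, so it is not even locally square integrable. Theorem~\ref{GWP} states that \eqref{VP} nevertheless has a unique global classical solution and that no particle reaches a wire. The wires may be any disjoint smooth closed curves. We require that $\mathring f$ vanishes near them and that the currents are $C^1$ and never zero.

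Our main result is Theorem~\ref{MAIN}. Let $D$ be a compact set that avoids an axis, let $U$ be a bounded rotationally symmetric neighbourhood of $D$, and let $T,\eps>0$. We construct finitely many circular wires with constant currents that work simultaneously for all data located in $D$ which obey given bounds on $\mathring f$ and on the speeds. No particle leaves $U$ before time $T$, the charge outside $U$ never exceeds $\eps$, and the particles that at any time leave a fixed ball around $U$ carry a charge of at most $\eps$. Because the currents are constant, the coils induce no electric field, and the magnetostatic description \eqref{BU} of their field is exact. We do not claim that the loss is zero for all times.

Theorem~\ref{ONE} shows that one circular wire with a large enough current already prevents complete dispersion. In Section~\ref{SMOOTH} we return to the smooth coils of \cite{kw}, which the plasma may penetrate. For one suitable coil with a large constant current $u$, the charge outside $U$ is $O(1/u)$ uniformly in time, and the minimal $L^2$ cost of confinement grows linearly in the time horizon. For a family of rigidly rotating targets, a suitable coil keeps the tracking error of \cite{kw} small for all times if it is small initially.

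The starting point for the confinement results is an idea of T.~M.~O'Neil \cite{on}. For a long column of equal charges in a uniform field, he used the conservation of canonical angular momentum and energy to bound the fraction of particles that can reach a cylindrical wall. In the whole space, with a field that decays at infinity, this argument does not close. Escaping particles have an unbounded lever arm, so the energy does not control their angular momentum. We cut the angular momentum off and show that the resulting errors, including the Coulomb torque, are dominated by the time derivative of a bounded increasing functional. This functional is of the type introduced by C.~S.~Morawetz \cite{mo} and used in kinetic theory in \cite{lp2}. The stray field of the coils is absorbed by the repulsion of the trapped charge. For global existence we use the Pfaffelmoser-Schaeffer method. The additional observation is that a fast particle is hardly deflected by a wire unless it belongs to a set of negligible volume.

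We close with some remarks on related work. S.~Caprino, G.~Cavallaro and C.~Marchioro \cite{ccm1,ccm2} obtained complete confinement and shielding by fields that become infinite on a whole surface; see \cite{nns} for a lower dimensional Vlasov-Maxwell model. J.~W.~Jang, R.~M.~Strain and T.~K.~Wong \cite{jsw} confine rotationally symmetric planar Vlasov-Maxwell plasmas by a finite field whose potential grows without bound in time. Confined steady states are studied in \cite{k2,hz}, and their stability in a translation invariant setting in \cite{kw2}. Velocity moments in the presence of gyroscopic forces are considered in \cite{wu}, and numerical control methods in \cite{bksw,adfp}. For a single particle, F.~G.~Gasc\'on and D.~Peralta-Salas \cite{gp} showed that symmetric wire configurations cannot be reached, and toroidal magnetic barriers appear in \cite{ep}. Non-neutral plasmas around a current ring have been investigated experimentally \cite{yo} and through their thermal equilibria \cite{st}. We are not aware of an earlier theorem on confinement for all times of general three dimensional solutions by finitely many coils, nor of an existence theory for \eqref{VP} with wire fields.

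\section{Notation and preliminaries}

We write $\Omega_R=\{x\in\RR^3:|x|<R\}$ and $\|\cdot\|_p$ for the $L^p$ norm. Integrals without a domain extend over the whole space. The letters $C$ and $c$ denote positive constants that may change from line to line. A \emph{datum} is a nonnegative function $\mathring f\in C^2_c(\RR^6)$, and $\mathring\rho$ is its charge density. The total charge and the energy are
\[
M=\int f\dd(x,v),\qquad
\En=\frac12\int|v|^2f\dd(x,v)+\frac12\iint\frac{\rho(x)\rho(y)}{|x-y|}\dd x\dd y .
\]
By $Z(t,z)=(X,V)(t,z)$ we denote the solution of
\[
\dot X=V,\qquad \dot V=E(t,X)+V\times B(t,X),\qquad Z(0,z)=z .
\]
A \emph{particle} is such a trajectory with $z\in\supp\mathring f$. Its speed changes at a rate of at most $|E(t,X)|$.

The following facts are known. Existence and uniqueness are proved in \cite{k}. For the remaining assertions see \cite{rein}; the magnetic force does not affect them, since it does no work and preserves phase space volume.

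\begin{prop}\label{KNOWN}
Let $B\in C([0,T];C^1_b(\RR^3;\RR^3))$ and let $\mathring f$ be a datum. Then \eqref{VP} has a unique compactly supported solution $f\in C^1([0,T]\times\RR^6)$. The maps $Z(t,\cdot)$ preserve Lebesgue measure, $f(t,Z(t,z))=\mathring f(z)$, the quantities $M$ and $\En$ are constant, and
\begin{equation}\label{RHO}
\|\rho(t)\|_{5/3}\le C\|\mathring f\|_\infty^{2/5}\En^{3/5}.
\end{equation}
Moreover, every measurable $\sigma\ge0$ satisfies
\begin{equation}\label{FIELD}
\int\frac{\sigma(y)}{|x-y|^2}\dd y\le C\min\Big\{\|\sigma\|_1^{1/3}\|\sigma\|_\infty^{2/3},\ \|\sigma\|_{5/3}^{5/9}\|\sigma\|_\infty^{4/9}\Big\}.
\end{equation}
\end{prop}

We also need the decomposition of Pfaffelmoser and Schaeffer \cite{pf,sch} in a form that does not refer to the magnetic field. We include the proof.

\begin{prop}\label{PS}
Let $f$ be as in Proposition~\ref{KNOWN}, let $S\subset\supp\mathring f$ be measurable and let $Q\ge2$. Suppose that for all $z\in S$ and $s,t\in[0,T]$,
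\begin{equation}\label{OSC}
|V(t,z)|\le Q,\qquad\text{and}\qquad |V(t,z)-V(s,z)|\le7Q^{2/3}\quad\text{if }|t-s|\le Q^{-3/2}.
\end{equation}
Then for every $z_*\in S$,
\[
\int_0^T\!\!\int_S\frac{\mathring f(z)}{|X(t,z)-X(t,z_*)|^2}\dd z\dd t\le C(1+T)\,Q^{8/9},
\]
where $C$ depends only on upper bounds for $\|\mathring f\|_\infty$ and $\En$.
\end{prop}

\begin{proof}
It suffices to bound the contribution of an interval $I$ of length at most $Q^{-3/2}$ by $CQ^{-3/2}Q^{8/9}$. Put $p=Q^{2/3}$ and $(X_*,V_*)=Z(\cdot,z_*)$. Fix $t_0\in I$ and write $w=V(t_0,z)$ and $w_*=V_*(t_0)$.

First consider those $z\in S$ with $\min\{|w|,|w-w_*|\}\le28p$. On $I$ their velocities lie in two balls of radius $35p$, so their charge density is at most $\min\{\rho,Cp^3\}$. By \eqref{RHO} and \eqref{FIELD} they contribute at most $C|I|p^{4/3}=C|I|Q^{8/9}$.

For the other $z\in S$ we have on $I$
\begin{equation}\label{REL}
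|V-w|\le\tfrac14|w|,\qquad |(V-V_*)-(w-w_*)|\le\tfrac12|w-w_*| .
\end{equation}
Let $r(z)=Q^{3/4}|w|^{-2}|w-w_*|^{-1}$. Then $r(z)\le CQ^{3/4}|V|^{-2}|V-V_*|^{-1}$, and both $|V|$ and $|V-V_*|$ lie in $[1,2Q]$. We substitute $(x,v)=Z(t,z)$ and integrate in $x$ first. This shows that the pairs $(t,z)$ with $|X-X_*|\le r(z)$ contribute at most
\[
CQ^{3/4}\int_I\int_{1\le|v|,\,|v-V_*|\le2Q}\frac{\dd v\dd t}{|v|^2|v-V_*|}\le C|I|\,Q^{3/4}\log Q,
\]
where we used $a^{-2}b^{-1}\le a^{-3}+b^{-3}$.

Finally, by \eqref{REL}, the component $s(t)$ of $X-X_*$ in the direction of $w-w_*$ satisfies $\dot s\ge|w-w_*|/2$. Hence
\[
\int_{\{t\in I:\,|X-X_*|>r(z)\}}\frac{\dd t}{|X-X_*|^2}\le\frac2{|w-w_*|}\int_\RR\frac{\dd s}{\max\{r(z),|s|\}^2}=8Q^{-3/4}|w|^2 .
\]
Integration against $\mathring f$ gives at most $16\En Q^{-3/4}=16\En Q^{-3/2}Q^{3/4}$. The three bounds together prove the claim.
\end{proof}

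\section{Wire coils and the state equation}

A wire is the limit of a coil whose cross section shrinks to a point.

\begin{defn}
A \textbf{wire system} is a union $\Gamma=\Gamma_1\cup\dots\cup\Gamma_N$ of pairwise disjoint, smooth, embedded, oriented closed curves in $\RR^3$. We write $\tau$ for the unit tangent and $d(x)=\operatorname{dist}(x,\Gamma)$, and we set
\[
G_i(x)=\oint_{\Gamma_i}\frac{\dd s(y)}{|x-y|},\qquad
A_i(x)=\oint_{\Gamma_i}\frac{\tau(y)}{|x-y|}\dd s(y),\qquad
m_i(x)=\nabla\times A_i(x)=\oint_{\Gamma_i}\frac{\tau(y)\times(x-y)}{|x-y|^3}\dd s(y).
\]
Let $B$ be given by \eqref{BU}. A \textbf{global classical solution} is a solution $f\in C^1([0,\infty[\times\RR^6)$ of \eqref{VP} such that, for every $T$, the supports of $f(t)$, $t\le T$, lie in a compact subset of $(\RR^3\setminus\Gamma)\times\RR^3$.
\end{defn}

The length of $\Gamma$ inside any ball of radius $r$ is at most $Cr$. Also, a point of $\Gamma_i$ at arc length $s$ from the point nearest to $x$ has distance at most $\operatorname{dist}(x,\Gamma_i)+s$ from $x$. Therefore
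\begin{equation}\label{WIRE}
|m_i(x)|\le\oint_{\Gamma_i}\frac{\dd s(y)}{|x-y|^2}\le\frac C{d(x)},\qquad
\log\Big(1+\frac c{\operatorname{dist}(x,\Gamma_i)}\Big)\le G_i(x)\le C\log\Big(2+\frac1{d(x)}\Big).
\end{equation}
The main step towards existence is a velocity bound that uses only the first of these estimates.

\begin{prop}\label{VEL}
Let $\Gamma$ be a wire system. In the situation of Proposition~\ref{KNOWN}, suppose that $|B(t,x)|\le b/d(x)$ for $x\notin\Gamma$. Then the speeds of all particles and $\|E(t)\|_\infty$ are bounded on $[0,T]$ by a constant that depends only on $\Gamma$, $b$, $T$ and $\mathring f$.
\end{prop}

\begin{proof}
All constants have the stated dependence. Let $P=2+\max\{|V(t,z)|:t\le T,\ z\in\supp\mathring f\}$.

\smallskip
\textit{Step 1: We remove a negligible set.} Let $\mathcal N$ be the set of $z\in\supp\mathring f$ such that $d(X(t,z))\le P^{-10}$ for some $t\le T$. Such a particle satisfies $d(X)\le2P^{-10}$ at one of the at most $CP^{11}$ times $jP^{-11}\in[0,T]$, $j\in\mathbb N_0$. The set $\{d(x)\le2P^{-10},\ |v|\le P\}$ has measure at most $CP^{-17}$. As the flow preserves measure, $|\mathcal N|\le CP^{-6}$. By \eqref{FIELD}, the electric field generated by these particles is at most $C(P^{-6})^{1/3}(P^3)^{2/3}=C$.

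Let $S=\supp\mathring f\setminus\mathcal N$ and $Q=2+\sup\{|V(t,z)|:t\le T,\ z\in S\}$, with $Q=2$ if $S$ is empty. Then \eqref{RHO} and \eqref{FIELD} yield
\begin{equation}\label{PQ}
\|E(t)\|_\infty\le CQ^{4/3}\qquad\text{and hence}\qquad P\le CQ^{4/3}.
\end{equation}
It remains to bound $Q$, and we may assume that $Q$ exceeds a large constant.

\smallskip
\textit{Step 2: We prove \eqref{OSC}.} Let $z\in S$, let $I$ be a closed interval of length at most $Q^{-3/2}$ and put $p=Q^{2/3}$. During $I$ the particle travels a distance of at most $Q^{-1/2}$, and $\int_I|E(t,X)|\dd t\le1$ by \eqref{PQ}. If $d(X)\ge Q^{-1/2}$ on $I$, then $\int_I|V\times B|\dd t\le b$ and we are done.

Otherwise there is $y_0\in\Gamma$ with $|X-y_0|\le2Q^{-1/2}$ on $I$. The points of $\Gamma$ nearest to $X(t)$, $t\in I$, then lie within distance $4Q^{-1/2}$ of $y_0$. Let $e=\tau(y_0)$. Since $\Gamma$ is smooth and embedded, any two such points satisfy
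\begin{equation}\label{FLAT}
|n\cdot(y_1-y_2)|\le CQ^{-1/2}|y_1-y_2|\qquad\text{for all unit vectors }n\perp e .
\end{equation}
Let $V_\perp$ be the part of $V$ orthogonal to $e$. We distinguish two cases.

Suppose that $|V_\perp|<2p$ on $I$. Then $|V|-2p\le|V\cdot e|\le|V|$, and $|V|$ varies by at most $1$. If $V\cdot e$ has no zero in $I$, it varies by at most $2p+1$, so $V$ varies by at most $6p+1$. If it has a zero, then $|V|\le2p+1$ on $I$. Either way $V$ varies by at most $7p$.

Suppose instead that $|V_\perp(t_0)|\ge2p$ for some $t_0\in I$, and let $n=V_\perp(t_0)/|V_\perp(t_0)|$. Let $I'\subset I$ be the largest interval containing $t_0$ on which $|V-V(t_0)|\le p$. There we have $V\cdot n\ge p$. If $t_1<t_2$ are times in $I'$ with $d(X(t_j))\le r$, then \eqref{FLAT} gives
\[
p\,(t_2-t_1)\le n\cdot\big(X(t_2)-X(t_1)\big)\le2r+CQ^{-1/2}\big(2r+Q(t_2-t_1)\big).
\]
As $Q$ is large, this implies $t_2-t_1\le6r/p$. On $I'$ we have $P^{-10}<d(X)\le1$. Summing over dyadic values of $r$ and using \eqref{PQ}, we get $\int_{I'}d(X)^{-1}\dd t\le Cp^{-1}\log Q$. Consequently
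\[
\int_{I'}|\dot V|\dd t\le1+CQ^{1/3}\log Q<p .
\]
Thus $I'=I$, and \eqref{OSC} holds in this case too.

\smallskip
\textit{Step 3: Conclusion.} By Proposition~\ref{PS} and Step 1, $\int_0^T|E(t,X(t,z))|\dd t\le CQ^{8/9}$ for every $z\in S$. Hence $Q\le C+CQ^{8/9}$. This bounds $Q$, and \eqref{PQ} completes the proof.
\end{proof}

We can now solve the state equation.

\begin{thm}\label{GWP}
Let $\Gamma$ be a wire system and let $u_1,\dots,u_N\in C^1([0,\infty[)$ have no zeros. For every datum with $\supp\mathring\rho\cap\Gamma=\emptyset$, the system \eqref{VP}, \eqref{BU} has a unique global classical solution. In particular, the plasma keeps a positive distance from the wires on every bounded time interval.
\end{thm}

\begin{proof}
Let $\tau_i\in C_c^\infty(\RR^3;\RR^3)$ coincide with $\tau$ on $\Gamma_i$ and vanish near the other wires. We first show that
\begin{equation}\label{ALMOST}
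\big|\tau_i(x)\cdot(v\times m_i(x))+v\cdot\nabla G_i(x)\big|\le C|v|\,G_i(x),\qquad x\notin\Gamma .
\end{equation}
With $\xi=x-y$ we have
\[
\tau_i(x)\cdot(v\times m_i(x))=\oint_{\Gamma_i}\frac{(\tau_i(x)\cdot\tau(y))(v\cdot\xi)-(\tau_i(x)\cdot\xi)(v\cdot\tau(y))}{|\xi|^3}\dd s(y).
\]
Since $|\tau_i(x)-\tau(y)|\le C|\xi|$, the numerator differs from $v\cdot\xi-(\tau(y)\cdot\xi)(v\cdot\tau_i(x))$ by at most $C|v||\xi|^2$. The first of these two terms yields $-v\cdot\nabla G_i$. The second yields zero, because $\tau(y)\cdot\xi/|\xi|^3$ is the derivative of $1/|\xi|$ along the closed curve. This proves \eqref{ALMOST}.

Fix $T>0$. Let $m_i^h$ be the convolution of $m_i$ with a standard radial mollifier of radius $h$. It is smooth with bounded derivatives. The components of $m_i$ are harmonic off $\Gamma$, so $m_i^h=m_i$ where $d>h$. The mollification of $|x|^{-2}$ is at most $C|x|^{-2}$, so \eqref{WIRE} gives $|m_i^h|\le C/d$ uniformly in $h$. Let $f^h$ be the solution for the field $\sum_iu_im_i^h$. By Proposition~\ref{VEL}, its speeds and its electric field are bounded on $[0,T]$ uniformly in $h$.

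Let $h$ be smaller than the initial distance of the plasma from $\Gamma$. For a particle of $f^h$ put
\[
\pi_i=\tau_i(X)\cdot V+u_i(t)\,G_i(X).
\]
As long as $d(X)>h$, estimate \eqref{ALMOST} gives
\[
|\dot\pi_i|\le C\big(1+G_i(X)\big)\le C(1+|\pi_i|),
\]
where the last step uses $\min_{[0,T]}|u_i|>0$. Gronwall's lemma bounds $\pi_i$ and hence $G_i(X)$. By \eqref{WIRE} it follows that $d(X)\ge d_0$, with $d_0>0$ independent of $h$ and of the particle. If $h<d_0$, no particle reaches $\{d\le h\}$ up to time $T$, so $f^h$ solves \eqref{VP}, \eqref{BU} on $[0,T]$.

Conversely, a solution on $[0,T]$ with compact support away from $\Gamma$ solves the mollified problem for all small $h$. It is therefore unique by Proposition~\ref{KNOWN}. As $T$ was arbitrary, the theorem follows.
\end{proof}

By the last paragraph of the proof, the conclusions of Propositions~\ref{KNOWN} and~\ref{PS} also apply to these solutions.

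\section{The confinement problem}

From now on the coils are symmetric about the $x_3$-axis. The plasma is not. Let $Jx=e_3\times x$. A set or a function is \emph{invariant} if it is unchanged by rotations about the axis. A vector field $A$ is \emph{azimuthal} if, off the axis, $A(x)=a(x)Jx$ with an invariant function $a$. Its \emph{flux function} is $\Psi=Jx\cdot A$.

\begin{defn}
A \textbf{coaxial field} is a time independent field $B=\nabla\times A$ of one of two kinds.
\begin{itemize}
\item[\textnormal{(a)}] \textbf{Wire fields:} $A=\sum_iu_iA_i$, where the wires are finitely many distinct circles around the axis and the currents $u_i$ are nonzero constants.
\item[\textnormal{(b)}] \textbf{Smooth fields:} $A=\Psi\,Jx/|Jx|^2$, where $\Psi\in C^3_c(\RR^3)$ is invariant and vanishes near the axis.
\end{itemize}
For a compact set $D\subset\RR^3$ and $\Lambda>0$, let $\Data$ be the set of data with $\mathring f\le\Lambda$ and $\supp\mathring f\subset D\times\{|v|\le\Lambda\}$.
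\end{defn}

A smooth field is the Biot-Savart field of the compactly supported current density $\nabla\times B/(4\pi)$, so it is a coil field in the sense of \cite{kw}. On $\Data$ the quantities $M$ and $\En$, and hence $\sup_t\|\rho(t)\|_{5/3}$, are bounded in terms of $D$ and $\Lambda$. For wire fields we always assume that the datum vanishes near the wires.

In both cases $A$ is azimuthal, so $(Jx\cdot\nabla)A=JA$. This gives
\begin{equation}\label{FLUX}
Jx\cdot(v\times B)=-v\cdot\nabla\Psi\quad\text{for all }v,\qquad\text{and in particular}\qquad|\nabla\Psi|\le|x||B| .
\end{equation}
Hence every particle satisfies
\begin{equation}\label{TORQUE}
\frac{\mathrm d}{\mathrm dt}\big(JX\cdot V+\Psi(X)\big)=JX\cdot E(t,X).
\end{equation}
For a positively oriented circle $\Gamma_i$ of radius $r_i$ we have $|Jx\cdot\tau(y)-r_i|\le|x-y|$, so $Jx\cdot A_i-r_iG_i$ is bounded. By \eqref{WIRE}, the flux function of a wire field lies in $L^p_{\rm loc}$ for all $p<\infty$, and $|\Psi|\to\infty$ at the wires.

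\subsection{A localized conservation law}

For $R'>0$ we denote by
\[
\ell_{R'}(t)=\int_{\{z\,:\,\max_{s\le t}|X(s,z)|\ge R'\}}\mathring f(z)\dd z
\]
the charge of the particles that have left $\Omega_{R'}$ at least once up to time $t$. The constants in the following estimates do not depend on time.

\begin{prop}\label{KEY}
Let $0<R<R'$. There are constants $\kappa,C>0$ depending only on $R'/R$, and a smooth function $\chi:\RR^3\to[0,1]$ with $\chi=1$ on $\Omega_R$ and $\chi=0$ outside $\Omega_{R'}$, such that the following holds. Let $B$ be a coaxial field whose wires, if any, lie in $\Omega_R$, and let $\supp\mathring\rho\subset\Omega_R$. Suppose that $q\ge0$ and $t\ge0$ satisfy
\begin{equation}\label{HYP}
|B(x)|^2\le\kappa q\,|x|^{-3}\quad\text{for }|x|\ge R,\qquad\int_{\Omega_R}\rho(s,x)\dd x\ge q\quad\text{for }0\le s\le t .
\end{equation}
Put
\[
L(t)=\int\chi(x)\big(Jx\cdot v+\Psi(x)\big)f(t)\dd(x,v),\qquad\mathcal P(t)=\int_{|x|>R}|v|f(t)\dd(x,v).
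\]
Then
\begin{equation}\label{KEYEST}
|L(t)-L(0)|\le CR\,\mathcal P(t)\qquad\text{and}\qquad\sqrt q\;\ell_{R'}(t)\le C\sqrt R\,\mathcal P(t).
\end{equation}
\end{prop}

\begin{proof}
Let $R_1<R_2$ divide $[R,R']$ into three equal parts, and let $\Sigma=\{R_2\le|x|\le R'\}$. We choose $\chi$ with $\chi=1$ on $\Omega_{R_2}$ and $|\nabla\chi|\le C/R$. We also choose a smooth function $\alpha:[0,\infty[\to[0,1]$ with $\alpha=0$ on $[0,R_1]$ and $\alpha'>0$ on $]R_1,\infty[$, such that $\alpha(R\,\cdot)$ depends only on $R'/R$. Write $r=|x|$ and $\eta(x)=\alpha(r)x/r$. If $v_r$ and $v_\tau$ are the radial and tangential parts of $v$, then
\begin{equation}\label{HESS}
v\cdot D\eta(x)v=\alpha'(r)|v_r|^2+\frac{\alpha(r)}r|v_\tau|^2\ge\frac cR\,\mathbf 1_\Sigma(x)|v|^2 .
\end{equation}
For any $C^1$ vector field $\zeta$, symmetrization gives
\begin{equation}\label{COUL}
\mathcal I[\zeta]:=\int\zeta\cdot E\,\rho\dd x=\frac12\iint\frac{(\zeta(x)-\zeta(y))\cdot(x-y)}{|x-y|^3}\rho(x)\rho(y)\dd x\dd y .
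\end{equation}
The integrand is nonnegative if $v\cdot D\zeta(x)v\ge0$ for all $x$ and $v$.

\smallskip
\textit{Step 1: An increasing functional.} In $\mathcal I[\eta]$ we keep only the pairs with one point in $\Omega_R$ and the other outside $\Omega_{R_1}$. For $|y|<R$ and $r\ge R_1$ we have $\eta(y)=0$, $\eta(x)\cdot(x-y)\ge\alpha(r)(r-R)$ and $|x-y|\le2r$. Thus
\begin{equation}\label{REP}
\mathcal I[\eta]\ge\kappa q\int\frac{\alpha(r)}{r^2}\rho\dd x,\qquad\kappa:=\frac18\Big(1-\frac R{R_1}\Big).
\end{equation}
Let
\[
H=\int\eta\cdot v\,f\dd(x,v),\qquad\mathcal D=\int(v\cdot D\eta\,v)f\dd(x,v)+\mathcal I[\eta].
\]
The Vlasov equation gives $\dot H=\mathcal D+\int\eta\cdot(v\times B)f\dd(x,v)$. By \eqref{HYP},
\[
|\eta\cdot(v\times B)|\le\alpha|v_\tau||B|\le\frac\alpha{2r}|v_\tau|^2+\frac{\kappa q\,\alpha}{2r^2}.
\]
Hence $\dot H\ge\mathcal D/2$ by \eqref{HESS} and \eqref{REP}. Since $H(0)=0$ and $H(t)\le\mathcal P(t)$, we obtain the first of the estimates
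\begin{equation}\label{MOR}
\int_0^t\mathcal D\dd s\le2\mathcal P(t),\qquad\int_{x\in\Sigma}\Big(|v|^2+\frac qR\Big)f\dd(x,v)\le CR\,\mathcal D .
\end{equation}
The second follows directly from \eqref{HESS} and \eqref{REP}.

\smallskip
\textit{Step 2: The angular momentum.} By \eqref{TORQUE},
\[
\dot L=\int(v\cdot\nabla\chi)(Jx\cdot v+\Psi)f\dd(x,v)+\mathcal I[\chi Jx].
\]
The function $\Psi$ vanishes on the axis. Integrating $|\nabla\Psi|\le|x||B|$ along meridians of spheres and using \eqref{HYP}, we find $|\Psi|\le C\sqrt{qR}$ on $\Sigma$. The first integrand is therefore bounded by $C\,\mathbf 1_\Sigma(|v|^2+q/R)f$.

Since $J$ is skew symmetric,
\[
|v\cdot D(\chi Jx)v|=|(v\cdot\nabla\chi)(Jx\cdot v)|\le C\,\mathbf 1_\Sigma|v|^2 .
\]
By \eqref{HESS}, both fields $\zeta=CR\,\eta\pm\chi Jx$ satisfy $v\cdot D\zeta\,v\ge0$ if $C$ is large enough. Hence $|\mathcal I[\chi Jx]|\le CR\,\mathcal I[\eta]$. Altogether $|\dot L|\le CR\,\mathcal D$, and \eqref{MOR} yields the first estimate in \eqref{KEYEST}.

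\smallskip
\textit{Step 3: The loss.} A particle that leaves $\Omega_{R'}$ travels a distance of at least $R'-R_2\ge cR$ inside $\Sigma$. Since $2\sqrt q\,|v|\le\sqrt R\,(|v|^2+q/R)$, we conclude from \eqref{MOR} that
\[
cR\sqrt q\;\ell_{R'}(t)\le\sqrt q\int_0^t\!\!\int_{x\in\Sigma}|v|f\dd(x,v)\dd s\le CR^{3/2}\mathcal P(t).\qedhere
\]
\end{proof}

\subsection{Confinement without loss on long time intervals}

A large difference of flux stops every particle for a long, though finite, time.

\begin{prop}\label{NOLOSS}
Let $D$ and $W$ be compact sets with $D$ in the interior of $W$, and let $b,\Lambda>0$. There are $c_0,k_0>0$ such that the following holds for $k\ge k_0$. Let $B$ be a coaxial field with no wire meeting $W$, and suppose that
\[
|B|\le bk\ \text{ on }W,\qquad|\Psi(x)-\Psi(y)|\ge k/8\ \text{ for }x\in D,\ y\in\partial W .
\]
Then, for every $\mathring f\in\Data$, all particles stay in $W$ for $0\le t\le c_0k^{1/9}$.
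\end{prop}

\begin{proof}
Constants depend only on $D$, $W$, $b$ and $\Lambda$, and we take $k>\Lambda$. Let $t_*\le c_0k^{1/9}$ be maximal such that, on $[0,t_*]$, all particles lie in $W$ and have speed at most $k$. On this interval $\|E\|_\infty\le Ck^{4/3}$ and $|\dot V|\le Ck^2$. For large $k$, condition \eqref{OSC} therefore holds with $Q=k$ and $S=\supp\mathring f$. Proposition~\ref{PS} gives
\[
\int_0^{t_*}|E(t,X)|\dd t\le C(k^{8/9}+c_0k)
\]
for every particle. Together with \eqref{TORQUE}, this yields
\[
|V(t)|+|\Psi(X(t))-\Psi(X(0))|\le C(k^{8/9}+c_0k)\le k/16,\qquad t\le t_*,
\]
if $c_0$ is small and $k$ is large. At time $t_*$ no particle lies on $\partial W$ or has speed $k$. As $\supp\mathring f$ is compact, maximality implies $t_*=c_0k^{1/9}$.
\end{proof}

\subsection{Confinement for all times by finitely many wires}

We first replace a smooth current distribution by wires.

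\begin{prop}\label{APPROX}
Let $A^*$ be a smooth azimuthal field on $\RR^3$ that tends to zero at infinity and is harmonic outside a compact invariant set $K$ disjoint from the axis. Let $B^*$ and $\Psi^*$ be its curl and its flux function. For every open set $O\supset K$ and all $R',\delta>0$ there is a wire field with wires in $K$ such that
\[
\|\Psi-\Psi^*\|_{L^{5/2}(\Omega_{R'})}\le\delta,\qquad|\Psi-\Psi^*|+(1+|x|)^2|B-B^*|\le\delta\quad\text{on }\RR^3\setminus O .
\]
\end{prop}

\begin{proof}
The Laplacian of an azimuthal field is azimuthal. So $-\Delta A^*=4\pi j(y)Jx/|Jx|$, where $y=(|Jx|,x_3)$ and $j$ is smooth with compact support in the half plane $]0,\infty[\times\RR$. By Liouville's theorem, $A^*$ is the convolution of this current density with $1/|x|$. In cylindrical coordinates this reads
\[
A^*=\int A_y\,j(y)\dd y,\qquad A_y(x)=\int_0^{2\pi}\frac{\gamma_y'(\theta)}{|x-\gamma_y(\theta)|}\dd\theta,\qquad\gamma_y(\theta)=(y_1\cos\theta,\,y_1\sin\theta,\,y_2).
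\]
Here $A_y$ is the potential of a circular wire. On $\supp j$, the map $y\mapsto A_y$ is uniformly continuous with respect to
\[
\|A\|_{L^{5/2}(\Omega_{R'})}+\sup_{x\notin O}\Big((1+|x|)|A(x)|+(1+|x|)^2|\nabla\times A(x)|\Big).
\]
For the first term this follows from $1/|x|\in L^{5/2}_{\rm loc}$ and the continuity of translations. For the second it follows from $\operatorname{dist}(K,\RR^3\setminus O)>0$. Now partition $\supp j$ into finitely many measurable sets $Y_i$ of small diameter. Choose one circle with parameter in $Y_i$, give it the current $\int_{Y_i}j\dd y$, and discard the circles whose current is zero.
\end{proof}

We can now prove the main result.

\begin{thm}\label{MAIN}
Let $0<R<R'$, let $U\subset\Omega_R$ be an open invariant set disjoint from the axis, and let $D\subset U$ be compact. For all $\Lambda,T,\eps>0$ there are finitely many circular wires around the axis, contained in $U\setminus D$, and constant currents such that for every $\mathring f\in\Data$ the global classical solution has the following properties.
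\begin{itemize}
\item[\textnormal{(a)}] No particle leaves $U$ during $[0,T]$.
\item[\textnormal{(b)}] For every $t\ge0$, the charge outside $U$ is at most $\eps$.
\item[\textnormal{(c)}] The particles that leave $\Omega_{R'}$ at some time $t\in[0,\infty[$ have total charge at most $\eps$.
\end{itemize}
\end{thm}

\begin{proof}
Choose an open invariant set $U_0$ with $D\subset U_0$ and $\overline{U_0}\subset U$. Choose invariant functions $\vartheta_0\in C_c^\infty(U_0;[0,1])$ and $\vartheta\in C_c^\infty(U;[0,1])$ with $\vartheta_0=1$ near $D$ and $\vartheta=1$ near $\overline{U_0}$. We build an inner group of wires, which gives (a), and an outer group, which gives (b) and (c).

\smallskip
\textit{Step 1: The inner wires.} We apply Proposition~\ref{APPROX} to $\vartheta_0Jx/|Jx|^2$ with $K=\supp\nabla\vartheta_0$ and $O=U_0\setminus D$. This is allowed because $Jx/|Jx|^2$ is harmonic off the axis. We obtain wires $\Gamma^0\subset U_0\setminus D$ with potential $A^0$, field $B^0$ and flux function $\Psi^0$ such that
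\[
|\Psi^0-1|\le\tfrac14\ \text{ on }D,\qquad|\Psi^0|\le\tfrac14\ \text{ outside }U_0 .
\]
Since $|\Psi^0|\to\infty$ at the wires, the set $W=\{x\notin\Gamma^0:|\Psi^0(x)-1|\le\frac12\}$ is a compact subset of $U_0\setminus\Gamma^0$. It contains $D$ in its interior, and $|\Psi^0-1|=\frac12$ on $\partial W$. Let $c_0$ and $k_0$ be given by Proposition~\ref{NOLOSS} with $b=1+\max_W|B^0|$. We fix $k\ge\max\{k_0,16\}$ with $c_0k^{1/9}\ge T$.

\smallskip
\textit{Step 2: The outer wires.} Let $u>0$ be a large number to be chosen below, and put
\[
A^*=u\,\vartheta\,\frac{Jx}{|Jx|^2}-k(1-\vartheta)A^0 .
\]
This field is smooth, azimuthal, tends to zero at infinity and is harmonic outside $\supp\nabla\vartheta$. We apply Proposition~\ref{APPROX} with $O=U\setminus\overline{U_0}$ and $\delta=\min\{1,\sqrt{\kappa\eps/2}\}$, where $\kappa$ is the constant from Proposition~\ref{KEY}. To the resulting wires we add the inner wires, with their currents multiplied by $k$. Let $B$ and $\Psi$ belong to the whole system. The potential $kA^0+A^*$ has flux function $\vartheta(u+k\Psi^0)$. It vanishes outside $U$, and its curl is $kB^0$ on $U_0$. Hence
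\begin{gather}
|\Psi-u-k\Psi^0|+|B-kB^0|\le1\quad\text{on }W,\label{IN}\\
|B(x)|^2\le\tfrac12\kappa\eps\,|x|^{-3}\quad\text{for }|x|\ge R,\qquad
\|\Psi-u\vartheta\|_{L^{5/2}(\Omega_{R'})}\le1+k\|\Psi^0\|_{L^{5/2}(\Omega_{R'})}.\label{OUT}
\end{gather}
The right-hand sides do not depend on $u$. No wire meets $D$, so Theorem~\ref{GWP} applies to every $\mathring f\in\Data$.

By \eqref{IN} we have $|B|\le bk$ on $W$, and $|\Psi(x)-\Psi(y)|\ge k/4-2\ge k/8$ for $x\in D$ and $y\in\partial W$. Proposition~\ref{NOLOSS} yields (a).

\smallskip
\textit{Step 3: Proof of (b) and (c).} If $M\le\eps$ there is nothing to prove, so let $M>\eps$. The function
\[
\mu(t)=\int(1-\vartheta)\rho(t)\dd x
\]
is continuous, vanishes at $t=0$ and bounds the charge outside $U$. Suppose that $\mu\le\eps/2$ on $[0,t]$. Then the charge in $\Omega_R$ is at least $\eps/2$ on this interval, so \eqref{HYP} holds with $q=\eps/2$. We write
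\begin{equation}\label{SPLIT}
L(t)=u\big(M-\mu(t)\big)+\int\chi\,Jx\cdot v\,f(t)\dd(x,v)+\int\chi\,(\Psi-u\vartheta)\rho(t)\dd x .
\end{equation}
The second term is at most $R'\sqrt{2\En M}$ in modulus. The third is bounded by \eqref{RHO}, \eqref{OUT} and H\"older's inequality. Moreover,
\[
\mathcal P(t)\le\sqrt{2\En\mu(t)}\le\sqrt{2\En M}.
\]
Thus \eqref{KEYEST} gives
\[
\mu(t)\le\frac{C_*}u,\qquad\ell_{R'}(t)\le\frac{C_*}{\sqrt{\eps u}},
\]
where $C_*$ is independent of $u$, $t$ and $\mathring f\in\Data$. We choose $u$ so large that both right-hand sides are smaller than $\eps/2$. By continuity, $\mu$ never reaches $\eps/2$, and both estimates hold for all $t\ge0$. This proves (b), and (c) follows on letting $t\to\infty$.
\end{proof}

\begin{com}
\begin{itemize}
\item[(a)] Every compact set avoids some straight line. After a choice of coordinates, the theorem therefore applies to every datum. If $D$ is a ball from which a thin cylinder around the axis has been removed, then $\Omega_{R'}$ may be any larger concentric ball.
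\item[(b)] The restriction to one species is used in the sign of \eqref{COUL} and in the fact that $\mu$ controls the amount of plasma outside $U$.
\item[(c)] After time $T$, particles may pass between the wires. They never touch them, but we do not obtain a lower bound for their distance that is uniform in time.
\end{itemize}
\end{com}

\subsection{A single wire prevents complete dispersion}

In Theorem~\ref{MAIN} the wires were designed to have a weak stray field. For given circular wires we can still apply Proposition~\ref{KEY}, on a ball that grows with the current.

\begin{thm}\label{ONE}
Let $m$ be a wire field with flux function $\Psi$, and let $\mathring f$ be a datum that vanishes near the wires and satisfies $F_0:=\int\Psi\mathring\rho\dd x\ne0$. Then there are $q,R_0,C>0$ such that, for all sufficiently large $u$, the solution for $B=um$ satisfies
\[
\Big|\int\Psi\rho(t)\dd x-F_0\Big|\le Cu^{-1/3}\qquad\text{and}\qquad\int_{\Omega_{R_0}}\rho(t)\dd x\ge q\qquad\text{for all }t\ge0 .
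\]
For a single circular wire, $F_0\ne0$ holds whenever $\mathring f\ne0$.
\end{thm}

\begin{proof}
Since $\oint\tau\dd s=0$, we have $|m|\le C|x|^{-3}$ and $|\Psi|\le C|x|^{-1}$ for large $|x|$. Choose $R_0$ such that $\Omega_{R_0}$ contains the wires and $\supp\mathring\rho$, and such that outside $\Omega_{R_0}$ these bounds hold and $|\Psi|\le|F_0|/(4M)$. Let $F(t)=\int\Psi\rho(t)\dd x$. Whenever $|F(t)|\ge|F_0|/2$, H\"older's inequality gives
\[
\frac{|F_0|}4\le\int_{\Omega_{R_0}}|\Psi|\rho(t)\dd x\le\|\Psi\|_{L^5(\Omega_{R_0})}\,\|\rho(t)\|_{5/3}^{1/2}\Big(\int_{\Omega_{R_0}}\rho(t)\dd x\Big)^{1/2}.
\]
By \eqref{RHO}, the charge in $\Omega_{R_0}$ is then at least some $q>0$ that does not depend on $u$ or $t$.

Let $R=C_1u^{2/3}$ and $R'=2R$. If $C_1$ is large and $u\ge1$, then $R\ge R_0$ and $|um|^2\le\kappa q|x|^{-3}$ for $|x|\ge R$. As long as $|F|\ge|F_0|/2$, Proposition~\ref{KEY} and the energy bound yield
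\[
u\,\Big|\int\chi\Psi\big(\rho(t)-\mathring\rho\big)\dd x\Big|\le CR .
\]
Since $|(1-\chi)\Psi|\le C/R$, we obtain $|F(t)-F_0|\le CR/u+C/R\le Cu^{-1/3}$. For large $u$ this is smaller than $|F_0|/2$. By continuity, the estimate then holds for all times.

Finally, the circle of radius $r_1$ at height $h$ with unit current has the flux function
\[
\Psi(x)=\int_0^\pi\frac{2rr_1\cos\theta\dd\theta}{\big(r^2+r_1^2+(x_3-h)^2-2rr_1\cos\theta\big)^{1/2}},\qquad r=|Jx| .
\]
Pairing $\theta$ with $\pi-\theta$ shows that $\Psi>0$ off the axis.
\end{proof}

\subsection{Loss rates, control costs and tracking for one smooth coil}\label{SMOOTH}

We now return to the model of \cite{kw} with $N=1$. Let $R$, $R'$, $U$ and $D$ be as in Theorem~\ref{MAIN}. Let $m$ be the smooth field whose flux function is an invariant $\vartheta\in C_c^\infty(U;[0,1])$ with $\vartheta=1$ near $D$. This coil depends only on $D$ and $U$.

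\begin{thm}\label{RATES}
For every $\Lambda>0$ there are $c,C,u_0>0$ such that the following holds for all $u\ge u_0$ and $\mathring f\in\Data$. In the field $B=um$ no particle leaves $U$ before time $cu^{1/9}$, and
\[
\sup_{t\ge0}\int_{\RR^3\setminus U}\rho(t)\dd x\le\frac Cu,\qquad\sup_{t\ge0}\ell_{R'}(t)\le\frac C{\sqrt u}.
\]
\end{thm}

\begin{proof}
The first assertion is Proposition~\ref{NOLOSS} with $W=\{\vartheta\ge\frac12\}$ and $k=u$. Since $B=0$ outside $\Omega_R$, condition \eqref{HYP} holds with $q=0$ for all times. As $\Psi=u\vartheta$, \eqref{KEYEST} and \eqref{SPLIT} give $\mu(t)\le C_1/u$.

If $M\le2C_1/u$, the bound for $\ell_{R'}$ is trivial. Otherwise \eqref{HYP} holds with $q=M/2$. On $\Data$ we have $\En\le CM$, because the initial speeds and the initial electric potential are bounded. Hence $\ell_{R'}(t)\le C\sqrt{\En\mu(t)/M}\le C/\sqrt u$.
\end{proof}

On long time intervals, constant currents are optimal up to a constant factor for the control cost used in \cite{kw}. For time dependent currents $u\in L^2([0,T])$ we use the strong solution of \cite[Sect.~2]{kw}. It has compact support, lies in $W^{1,2}(0,T;C_b)\cap C([0,T];C^1_b)$ and satisfies \eqref{VP} almost everywhere.

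\begin{cor}
Let $\mathring f\in\Data$ and $0<\eps<M$. Let $\mathcal V(T)$ be the infimum of $\|u\|^2_{L^2([0,T])}$ over all currents for which the field $u(t)m(x)$ keeps the charge outside $U$ at most $\eps$ on $[0,T]$. Then
\[
cT-C\le\mathcal V(T)\le CT
\]
with constants $c,C>0$ independent of $T$.
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{RATES}. For the lower bound we use a virial argument. Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\eta=x/\langle x\rangle$, so that $v\cdot D\eta\,v\ge\langle x\rangle^{-3}|v|^2$. The charge in $\Omega_R$ is at least $M-\eps$, so \eqref{COUL} gives $\mathcal I[\eta]\ge c(M-\eps)^2$. Moreover,
\[
|\eta\cdot(v\times um)|\le\langle x\rangle^{-3}|v|^2+\tfrac14\langle x\rangle^3|m|^2u^2\le v\cdot D\eta\,v+Cu^2 .
\]
Thus $H=\int\eta\cdot v\,f\dd(x,v)$ satisfies $\dot H\ge c-Cu^2$ almost everywhere. Since $|H|\le\sqrt{2\En M}$, integration over $[0,T]$ proves the claim.
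\end{proof}

Our last result concerns the tracking error $\|f(t)-f_d\|_2^2$ of \cite{kw}. We consider the rigidly rotating targets
\begin{equation}\label{FD}
f_d(x,v)=\Big(\nu(x)-\tfrac12|v-\omega Jx|^2\Big)_+^3,
\end{equation}
where $\omega\ne0$, the function $\nu$ is smooth and invariant, and $\{\nu\ge0\}$ is a compact subset of $\Omega_R$ disjoint from the axis. The proof combines Proposition~\ref{KEY} with the classical energy-Casimir method, which was applied to rigid rotors in a uniform field by R.~C.~Davidson and N.~A.~Krall \cite{dk}; see also \cite{kw2}.

\begin{thm}
For every target \eqref{FD} there is a smooth field supported in $\Omega_R$ with the following property. For every $\Lambda>0$ there is $C>0$ such that all data with $\mathring f\le\Lambda$ and $\supp\mathring f\subset\Omega_R\times\{|v|\le\Lambda\}$ satisfy
\[
\sup_{t\ge0}\|f(t)-f_d\|_2^2\le C\,\|\mathring f-f_d\|_2 .
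\]
\end{thm}

\begin{proof}
We use Proposition~\ref{KEY} with $R'=2R$ and $q=0$. It provides a constant $C_0$ such that $|\omega|\,|L(t)-L(0)|\le C_0\mathcal P(t)$ for every smooth field whose flux function is supported in $\Omega_R$. Let $\gamma=\frac12(C_0+2|\omega|R)^2$.

The charge density $\rho_d$ of $f_d$ is a multiple of $\nu_+^{9/2}$. Its potential $\psi_d=\rho_d*|x|^{-1}$ is therefore invariant, nonnegative and of class $C^4$. Choose an invariant $\vartheta\in C_c^\infty(\Omega_R;[0,1])$ that vanishes near the axis and equals $1$ on $\{\nu\ge0\}$. We define the field by its flux function
\[
\Psi=\omega^{-1}\vartheta\,\big(\nu+\psi_d+\gamma-\tfrac12\omega^2|Jx|^2\big).
\]
Put
\[
g=\gamma-\omega\chi\,(Jx\cdot v+\Psi)-C_0|v|\,\mathbf 1_{\{|x|>R\}},\qquad
\mathcal F(f)=\En(f)+\int\Big(\tfrac34f^{4/3}+gf\Big)\dd(x,v).
\]
The energy, the charge and $\int f^{4/3}$ are conserved, and $\mathcal P(0)=0$. Hence
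\begin{equation}\label{LYAP}
\mathcal F(f(t))-\mathcal F(\mathring f)=-\omega\big(L(t)-L(0)\big)-C_0\mathcal P(t)\le0 .
\end{equation}

Let $e=\frac12|v|^2+\psi_d+g$. For $|x|>R$ we have $e\ge\frac12|v|^2-(C_0+2|\omega|R)|v|+\gamma\ge0$. For $|x|\le R$,
\[
e=\tfrac12|v-\omega Jx|^2-\vartheta\nu+(1-\vartheta)\big(\psi_d+\gamma-\tfrac12\omega^2|Jx|^2\big),
\]
and the last bracket is nonnegative. It follows that $f_d^{1/3}=(-e)_+$ everywhere. Expanding $\mathcal F$ around $f_d$ gives
\begin{align*}
\mathcal F(f)-\mathcal F(f_d)&=\int e_+f\dd(x,v)+\int\Big(\tfrac34f^{4/3}-\tfrac34f_d^{4/3}-f_d^{1/3}(f-f_d)\Big)\dd(x,v)\\
&\quad+\frac12\iint\frac{(\rho-\rho_d)(x)\,(\rho-\rho_d)(y)}{|x-y|}\dd x\dd y .
\end{align*}
The first and third terms are nonnegative. The second is at least $c\|f-f_d\|_2^2$ for $0\le f\le\Lambda$, since $s^{4/3}$ is uniformly convex on bounded intervals. Finally, $\mathcal F$ is Lipschitz continuous in $L^1$ on functions with a common bound and a common bounded support. Therefore $\mathcal F(\mathring f)-\mathcal F(f_d)\le C\|\mathring f-f_d\|_2$, and \eqref{LYAP} completes the proof.
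\end{proof}

\end{document}
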